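# PRIMAL AND DUAL BASINS OF THE EQUILIBRIUM POINT ALGORITHM FOR A LINEAR BILEVEL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** The equilibrium point algorithm of Campêlo and Scheimberg may stop at an infeasible point of a linear bilevel problem once a cut, or another coupling constraint, is present. It can be started from the primal side or from the dual side, and we ask how large the two sets of successful starts are. We assume that the relaxed feasible set is bounded and that some bilevel feasible point satisfies the coupling constraints strictly. Up to translation and scaling, the two sets then contain a polytope and the interior of its polar. Hence the product of their volumes is bounded below, and the best constant is the minimal Mahler volume. Let $d$ be the number of dimensions in which the leader acts on the follower, and $\delta$ the normalized slack of that point. A fair mixture of random primal and dual starts ends at an exactly feasible point with probability at least $(\delta/16)^{d/2}$. For start distributions fixed in advance the exponent $d/2$ is optimal, and either side alone guarantees only the exponent $d$. Our dual starts ignore sign constraints. If they are drawn uniformly from a bounded, full-dimensional set of feasible prices, the exact exponent becomes $d-1$ for $d\ge2$.

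**Keywords:** Bilevel linear programming, coupling constraints, mountain climbing, multistart, polarity.

## 1. INTRODUCTION

We study the linear bilevel program with first level constraints

$$
\begin{array}{lll}
\text{(LBP1)} & \max_{x,y} & c_1^Tx+c_2^Ty\\
& \text{s.t.} & D_1x+D_2y\le f,\quad x\ge0,\\
& & y\in\arg\max\{b^Ty' : A_1x+A_2y'\le a,\ y'\ge0\},
\end{array}
$$

where $x\in\mathbb R^{n_1}$, $y\in\mathbb R^{n_2}$ and $a\in\mathbb R^m$. A first level constraint that involves $y$ is called a coupling constraint. The problem without the rows $D_1x+D_2y\le f$ is denoted by (LBP).

Campêlo and Scheimberg [3] penalize the follower's duality gap and apply Konno's mountain climbing [9] with an arbitrarily large penalty parameter. For (LBP), two linear programs close the gap from any primal or dual start [3, proposition 1]. Their global method then adds an objective cut, which is in general a coupling constraint, and this property is lost. A run may now stop with a positive gap, and they resort to outer approximation when it does. The related heuristic of Kleinert and Schmidt [8] may also end at an infeasible point. Some failures are to be expected, since deciding feasibility after one cut is NP-complete even for $n_1=1$ [14].

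Our question is how much of the two-step property survives, and whether the side from which one starts matters. We know of no earlier estimate of the sets of successful starts.

Suppose that the linear constraints of (LBP1) define a polytope, and let $d\le\operatorname{rank}A_1$ be the dimension of its image under $(x,y)\mapsto A_1x$. Suppose also that a bilevel feasible point has slack at least $\sigma>0$ in every coupling constraint. Put $\delta=\min\{1,\sigma/(HR)\}$, where $H$ is an error bound constant of the follower's problem and $R$ bounds the duality gap at dual vertices (section 2.1). We show that either set of successful starts can be very small, but that the two are tied together by polarity. For fixed $d$, the worst-case probability of ending with gap exactly zero has the following orders.

| Random start | Probability of success |
|---|---|
| primal only, or dual only | $\delta^{d}$ |
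| fair mixture, dual start uniform on a bounded $d$-dimensional set of feasible prices ($d\ge2$) | $\delta^{d-1}$ |
| fair mixture, dual start not subject to sign constraints | $\delta^{d/2}$ |

The closest earlier work is in convex geometry. Naszódi, Nazarov and Ryabogin [12, lemma 7] average the cone measures of a convex body and of its polar, and use the Santaló inequality and its reverse [2] to show that every cap has large measure; see also [1]. We borrow that idea in section 3.1. The polarity between a sublevel set of a convex function and its subgradients underlies Aleksandrov's maximum principle [5, chapter 1]. The exponent $d/2$ is familiar from Vavasis' grid method for indefinite quadratic programs [15]. Approximation results of this kind lead to a small duality gap. The new points here are that the unmodified local algorithm reaches gap zero, that the constant in the volume inequality is exact, and that feasible dual starts give a different exponent.

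Section 2 proves the polarity theorem and shows that it is sharp. Section 3 treats random starts, bounds the number of components of the feasible set that have a given slack, and analyses the global method of [3] with restarts in place of outer approximation.

## 2. THEORETICAL RESULTS

### 2.1 BASINS AND MARGINS

In this subsection we recall the algorithm and define the sets to be measured. Following [3], put

$$
\begin{aligned}
Z&=\{z=(x,y,w)\ge0 : A_1x+A_2y+w=a\},\\
\tilde Z&=\{z\in Z : D_1x+D_2y\le f\},\\
S&=\{s(u) : u\in\mathbb R^m,\ s(u)\ge0\},\qquad s(u)=(0,\,A_2^Tu-b,\,u),
\end{aligned}
$$

and $c=(c_1,c_2,0)$. The vertex set of $S$ is $S_v$. *We assume throughout that $S\neq\emptyset$ and that $\tilde Z$ is nonempty and bounded.* Fix $R>0$ such that $s^Tz\le R$ for all $z\in\tilde Z$ and $s\in S_v$.

Write $\xi=\xi(z)=A_1x$. For $z\in Z$ and any $u\in\mathbb R^m$ we have

$$
s(u)^Tz=u^T(a-\xi)-b^Ty. \tag{1.1}
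$$

By duality, $g(z)=\min\{s^Tz : s\in S\}$ is the amount by which $b^Ty$ falls short of the follower's optimal value. That optimal value depends only on $\xi$. The feasible set of (LBP1) is $\mathcal F=\{z\in\tilde Z : g(z)=0\}$.

Let $X=\xi(\tilde Z)$, let $L$ be the linear span of $X-X$, and let $d=\dim L$. Unless stated otherwise, $d\ge1$. Volumes and interiors are $d$-dimensional, and $K^\circ=\{q\in L : q^Tk\le1\ \forall k\in K\}$ for $K\subseteq L$.

The *price* of $s(u)$ is the orthogonal projection $p$ of $u$ onto $L$. If $s,s'$ have prices $p,p'$, then (1.1) gives

$$
(s-s')^T(z'-z)=(p-p')^T(\xi-\xi')\qquad\forall z,z'\in\tilde Z. \tag{1.2}
$$

In particular, the minimizers of $s^Tz$ over $\tilde Z$ depend only on the price of $s$.

The algorithm of [3] maximizes $c^Tz-Ms^Tz$ alternately in $s$ and in $z$, for arbitrarily large $M$. It can be written as follows.

**Algorithm 1 (Equilibrium Point Algorithm [3])**

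0. Take $z^0\in\tilde Z$ and put $k=0$.
1. Choose $s^k\in S_v$ minimizing $s^Tz^k$.
2. Among the minimizers of $(s^k)^Tz$ over $\tilde Z$, choose a vertex $z^{k+1}$ maximizing $c^Tz$. Increase $k$ and go to step 1.

The run stops when a step leaves both $c^Tz$ and $s^Tz$ unchanged. It returns the pair $(\bar z,\bar s)$ held before that step.

The product $s^Tz$ never increases, and the number of steps is bounded [3, proposition 10]. We say that the run *succeeds* if $\bar s^T\bar z=0$. In that case $\bar z\in\mathcal F$.

A run certainly succeeds if $g(z^0)=0$. It also succeeds if every minimizer of $(s^0)^Tz$ over $\tilde Z$ lies in $\mathcal F$. Indeed, if it stops on computing $z^1$, then $z^0$ is such a minimizer, and otherwise $(s^1)^Tz^1=0$.

**Definition 1** *A **primal start** at $\xi\in X$ takes any $z^0\in\tilde Z$ with $\xi(z^0)=\xi$. A **dual start** at $p\in L$ takes for $z^0$ any minimizer of $s(p)^Tz$ over $\tilde Z$. The **primal basin** $\mathcal A\subseteq X$ and the **dual basin** $\mathcal B\subseteq L$ consist of the starts from which every run succeeds.*

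When $p$ is the price of some $s\in S$, the dual start is the variant of the algorithm, mentioned in [3], that begins at $s$. We allow other prices too. Both basins are semialgebraic, hence measurable. All our estimates, lower and upper, hold for every way of breaking ties.

Let $z\in Z$. Among the inequalities describing the follower's optimal set at $x$, the vector $y$ violates at most the objective inequality, and does so by $g(z)$. By Hoffman's error bound [7] there is therefore $H>0$, depending only on $A_2$, $b$ and $D_2$, such that every $z\in Z$ has a *repair* $\hat z\in Z$ with

$$
\hat x=x,\qquad g(\hat z)=0,\qquad D_2(\hat y-y)\le H\,g(z)\,\mathbf 1. \tag{1.3}
$$

We fix any such $H$. When the only first level constraint is a cut $c^Tz\ge t$, it is an exact penalty parameter valid for each fixed $x$. Note that $s(u)^T\hat z=s(u)^Tz-g(z)$ for all $u$.

**Definition 2** *A point of $\tilde Z$ has **margin** $\sigma$ if its slack in every coupling constraint is at least $\sigma$.*

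From now on we suppose that some $z^\star\in\mathcal F$ has margin $\sigma>0$. We choose $s^\star\in S_v$ with $(s^\star)^Tz^\star=0$, denote its price by $p^\star$, and put

$$
\xi^\star=\xi(z^\star),\qquad \alpha=\sigma/H,\qquad \delta=\min\{1,\alpha/R\}.
$$

### 2.2 POLARITY

We first give one sufficient condition for success on each side. The two conditions turn out to describe polar sets.

**Lemma 3** *We have $\xi(\mathcal F)\subseteq\mathcal A$. If $z\in\tilde Z$ has margin $Hg(z)$, then $\xi(z)\in\xi(\mathcal F)$.*

**Proof:** Let $z'\in\mathcal F$ and $\xi(z^0)=\xi(z')$. By (1.1), the functions $s^Tz^0$ and $s^Tz'$ differ by a constant on $S$. Hence $(s^0)^Tz'=0$, and every minimizer of $(s^0)^Tz$ over $\tilde Z$ lies in $\mathcal F$. For the second claim, (1.3) shows that the repair of $z$ lies in $\mathcal F$. ■

The next lemma turns approximate optimality of $z^\star$ in a linear program into exact bilevel feasibility of the solutions of that program.

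**Lemma 4** *Let $s=s(u)$ with $u\in\mathbb R^m$, and suppose that*

$$
s^Tz^\star-s^Tz<\alpha\qquad\forall z\in\tilde Z. \tag{1.4}
$$

*Then every minimizer of $s^Tz$ over $\tilde Z$ lies in $\mathcal F$.*

**Proof:** Suppose that a minimizer $z$ has $\gamma=g(z)>0$. Let $\hat z$ be its repair, $\theta=\gamma/(\alpha+\gamma)$ and $z'=(1-\theta)\hat z+\theta z^\star$. The point $z'$ lies in $Z$ and satisfies the first level constraints in $x$ alone. Its slack in each coupling constraint is at least $-(1-\theta)H\gamma+\theta H\alpha=0$. So $z'\in\tilde Z$. However,

$$
s^Tz'-s^Tz=-(1-\theta)\gamma+\theta\,(s^Tz^\star-s^Tz)<-(1-\theta)\gamma+\theta\alpha=0,
$$

which contradicts the choice of $z$. ■

**Theorem 5** *The set*

$$
K=\left\{\frac{\alpha\,(\xi(z)-\xi^\star)}{\alpha+(s^\star)^Tz} : z\in\tilde Z\right\}
$$

*is a $d$-dimensional polytope containing $0$, and*

$$
\xi^\star+K\subseteq\xi(\mathcal F)\subseteq\mathcal A,\qquad\qquad p^\star+\alpha\operatorname{int}K^\circ\subseteq\mathcal B .
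$$

*Moreover, $s(u)$ satisfies (1.4) if, and only if, its price lies in $p^\star+\alpha\operatorname{int}K^\circ$.*

**Proof:** The set $K$ is the image of a polytope under a linear-fractional map with positive denominator, so it is a polytope. The point $z^\star$ is mapped to $0$. Since $0\le(s^\star)^Tz\le R$, convexity gives

$$
\frac{\alpha}{\alpha+R}\,(X-\xi^\star)\subseteq K\subseteq X-\xi^\star. \tag{1.5}
$$

Thus $\dim K=d$.

Let $z\in\tilde Z$, $\beta=(s^\star)^Tz$, $\theta=\alpha/(\alpha+\beta)$ and $z'=(1-\theta)z^\star+\theta z$. Then $g(z')\le(s^\star)^Tz'=\theta\beta$, while $z'$ has margin $(1-\theta)H\alpha=H\theta\beta$. By lemma 3, the point $\xi(z')=\xi^\star+\theta(\xi(z)-\xi^\star)$ lies in $\xi(\mathcal F)$. This proves the first chain of inclusions.

Now let $s=s(u)$ have price $p$. By (1.2),

$$
s^Tz^\star-s^Tz=(p-p^\star)^T(\xi-\xi^\star)-(s^\star)^Tz. \tag{1.6}
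$$

So (1.4) says that $(p-p^\star)^Tk<\alpha$ for all $k\in K$. As $K$ is compact, this means $p\in p^\star+\alpha\operatorname{int}K^\circ$. A dual start at such a price has $g(z^0)=0$ by lemma 4. ■

### 2.3 SHARPNESS

We now show that every polytope with the origin in its interior, together with its polar, essentially occurs as the pair of basins of some instance. Thus later iterations add nothing to theorem 5 in the worst case.

Let $K=\{x\in\mathbb R^d : \nu_i^Tx\le1\ \forall i\}$ be such a polytope, and let $Y=[0,1]^d$. Suppose that $x^\star+\lambda K\subseteq\operatorname{int}Y$ for some point $x^\star$ and some $\lambda>1$. Take $q^\star$ with $\|q^\star\|_1\le1$, and put

$$
\rho(x)=\max_i\nu_i^T(x-x^\star),\qquad \ell(x)=1+(q^\star)^Tx .
$$

Take $\sigma>0$ with $\sigma\rho\le1$ on $Y$. Choose $\kappa\in(\sigma,2\sigma]$ so close to $\sigma$ that $\kappa(\rho-\lambda)<\sigma(\rho-1)$ on $Y$. Consider the following instance with $n_2=1$ and arbitrary $c$:

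$$
\begin{array}{ll}
\text{first level:} & x\in Y,\quad \ell(x)+\sigma(\rho(x)-1)\le y\le3;\\
\text{follower:} & \min y\quad\text{s.t.}\quad y\ge\ell(x),\quad y\ge\ell(x)+\kappa(\rho(x)-\lambda),\quad y\ge0 .
\end{array} \tag{1.7}
$$

Each inequality containing $\rho$ stands for one linear row per index $i$.

A repair lowers $y$ by $g(z)$, so $H=1$ is valid. The feasible point $(x^\star,\ell(x^\star))$ has margin $\sigma$. The matrix $A_1$ has rank $d$, so we may use $x$ and $q=A_1^Tp$ as coordinates for the two basins. These two changes of coordinates are dual to each other, and they preserve the product of volumes.

**Proposition 6** *In instance (1.7), every run fails from a primal start with $x\notin x^\star+\lambda K$ and from a dual start with $q\notin q^\star+\sigma K^\circ$.*

**Proof:** Let $z\in\tilde Z$ satisfy $\rho(x)>\lambda$. Then $g(z)\ge\sigma(\rho(x)-1)-\kappa(\rho(x)-\lambda)>0$. The follower's multipliers, including that of $y\ge0$, sum to one. Optimal multipliers at $x$ are supported on the rows with $\nu_i^T(x-x^\star)=\rho(x)$. Their price therefore satisfies $(q-q^\star)^T(x-x^\star)=\kappa\rho(x)$, and so $q\notin q^\star+\sigma K^\circ$.

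Conversely, let $q\notin q^\star+\sigma K^\circ$. Here $s^Tz$ equals $y-q^Tx$ plus a constant. After eliminating $y$, minimizing it over $\tilde Z$ amounts to minimizing

$$
\sigma\max\{0,\rho(x)-1\}-(q-q^\star)^Tx
$$

over $Y$. This convex function is unbounded below on $\mathbb R^d$, so it has no local minimizer there. All its minimizers over $Y$ thus lie on the boundary of $Y$, where $\rho>\lambda$.

Hence each run in the statement visits only points $z$ with $g(z)>0$. ■

Let $m_d$ be the minimal Mahler volume, that is, the infimum of $\operatorname{vol}K\cdot\operatorname{vol}K^\circ$ over convex bodies in $\mathbb R^d$ with $0$ in the interior. We summarize the section as follows.

**Theorem 7** *If some point of $\mathcal F$ has margin $\sigma>0$, then*

$$
\operatorname{vol}\mathcal A\cdot\operatorname{vol}\mathcal B\ \ge\ m_d\,(\sigma/H)^d .
$$

*For each $d$ the constant $m_d$ is best possible, even among instances with $n_2=1$.*

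**Proof:** The inequality follows from theorem 5; if $0$ lies on the boundary of $K$, then $K^\circ$ has infinite volume. In instance (1.7) the product is at most $\lambda^d\sigma^d\operatorname{vol}K\operatorname{vol}K^\circ$, by proposition 6. Any polytope with $0$ in its interior can be scaled to fit the construction without changing $\operatorname{vol}K\operatorname{vol}K^\circ$. Now let $\lambda\to1$ and let $K$ approach the infimum. ■

The centred simplex gives $m_d\le(d+1)^{d+1}/(d!)^2$. Mahler conjectured equality and proved it for $d=2$ [11]. Kuperberg [10, corollary 1.8] showed that $m_d$ is at least $(\pi/2e)^d$ times that value.

## 3. ALGORITHMS WITH RANDOM STARTS

### 3.1 UNRESTRICTED PRICES

In this subsection we pass from volumes to probabilities. Let $p^0$ be the price of any vertex of $S$, and put

$$
W=(X-X)^\circ,\qquad \Omega=p^0+4RW .
$$

Let $P_{\mathcal A}$ be the probability that a uniform point of $X$ lies in $\mathcal A$, and $P_{\mathcal B}$ the probability that a uniform point of $\Omega$ lies in $\mathcal B$. Neither distribution requires knowledge of $z^\star$, $\sigma$ or $H$.

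We use two known pairs of inequalities.

- Every convex body $K\subseteq\mathbb R^d$ satisfies $2^d\operatorname{vol}K\le\operatorname{vol}(K-K)\le4^d\operatorname{vol}K$. These are the Brunn–Minkowski and Rogers–Shephard [13] inequalities.
- Every convex body $C=-C$ satisfies $2^{-d}\omega_d^2\le\operatorname{vol}C\operatorname{vol}C^\circ\le\omega_d^2$, where $\omega_d$ is the volume of the Euclidean unit ball [10, corollary 1.6 and theorem 1.1].

Together they give

$$
8^{-d}\omega_d^2\le\operatorname{vol}K\cdot\operatorname{vol}(K-K)^\circ\le2^{-d}\omega_d^2. \tag{1.8}
$$

**Theorem 8** *If some point of $\mathcal F$ has margin $\sigma>0$, then $P_{\mathcal A}P_{\mathcal B}\ge(\delta/16)^d$. Consequently, if a fair coin chooses between a uniform primal start in $X$ and a uniform dual start in $\Omega$, algorithm 1 succeeds with probability at least $(\delta/16)^{d/2}$.*

**Proof:** Decreasing $\sigma$ if necessary, we may assume that $\alpha=\delta R$. Take $K$ from theorem 5 and put $G=p^\star+\alpha\operatorname{int}(K-K)^\circ$. Since $K\subseteq K-K$, we have $G\subseteq\mathcal B$.

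By (1.2), $p^\star-p^0\in2RW$. By (1.5), $\alpha(K-K)^\circ\subseteq(\alpha+R)W\subseteq2RW$. Hence $G\subseteq\Omega$. Applying (1.8) to $K$ and to $X$, we obtain

$$
\frac{\operatorname{vol}K}{\operatorname{vol}X}\cdot\frac{\operatorname{vol}G}{\operatorname{vol}\Omega}
=\Big(\frac{\delta}{4}\Big)^d\,\frac{\operatorname{vol}K\operatorname{vol}(K-K)^\circ}{\operatorname{vol}X\operatorname{vol}(X-X)^\circ}\ge\Big(\frac{\delta}{16}\Big)^d. \tag{1.9}
$$

The left side is at most $P_{\mathcal A}P_{\mathcal B}$. Finally, $(P_{\mathcal A}+P_{\mathcal B})/2\ge(P_{\mathcal A}P_{\mathcal B})^{1/2}$. ■

The inclusions (1.5) also give $P_{\mathcal A}\ge(\delta/2)^d$ and $P_{\mathcal B}\ge(\delta/4)^d$ separately. No distributions fixed in advance improve any of these exponents:

**Proposition 9** *Let $\mu_1$ and $\mu_2$ be Borel probability measures on $[0,1]^d$ and $\mathbb R^d$, and let $0<\sigma\le r\le1/8$. There is an instance (1.7), with $H=1$ and $R=6$, in which:*

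*(1) a primal start with $x\sim\mu_1$ succeeds with probability at most $(8r)^d$;*

*(2) a dual start with $q\sim\mu_2$ succeeds with probability at most $(\sigma/r)^d$.*

**Proof:** Take $K=[-r,r]^d$ and $\lambda=2$. Every $x^\star\in(1/4,3/4)^d$ is admissible. The average of $\mu_1(x^\star+2K)$ over these points is at most $(4r)^d2^d$.

The set $\sigma K^\circ$ is the $\ell_1$-ball of radius $\sigma/r$. So the average of $\mu_2(q^\star+\sigma K^\circ)$ over $\|q^\star\|_1\le1$ is at most $(\sigma/r)^d$. Choose $x^\star$ and $q^\star$ that do not exceed these averages, and apply proposition 6.

At a vertex of $S$, the product $s^Tz$ equals $y$ or the slack of one row of the follower. It is thus at most $3+2\sigma(1/r+2)\le6$. ■

Here $\delta=\sigma/6$. The choice $r=\sigma$ limits the primal start to $(48\delta)^d$, and $r=1/8$ does the same for the dual start. The choice $r=\sqrt{\sigma/8}$ limits every mixture to $(48\delta)^{d/2}$.

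Coupling constraints can disconnect the feasible set; see e.g. [6]. The proof of theorem 8 limits the extent to which they can do so.

**Corollary 10** *Let $z_1,\dots,z_N$ lie in distinct connected components of $\mathcal F$ and have margins $\sigma_i\in(0,HR]$. Then*

$$
\sum_{i=1}^N\sigma_i^{d/2}\le(16HR)^{d/2}.
$$

**Proof:** The set $\mathcal F$ is a finite union of polytopes. Two of its points with the same $\xi$ are joined by a segment in $\mathcal F$. So distinct components have disjoint compact images, and a convex subset of $\xi(\mathcal F)$ meets only one of these images.

Construct $\alpha_i$, $K_i$ and $G_i$ from $z_i$ as in the proof of theorem 8. By theorem 5, the sets $\xi(z_i)+K_i$ are disjoint.

The sets $G_i$ are disjoint too. Suppose that $p\in G_i\cap G_j$, and let $s=s(p)$ and $V=\min\{s^Tz : z\in\tilde Z\}$. For $\theta\in[0,1]$ put $z=(1-\theta)z_i+\theta z_j$ and $\bar\alpha=(1-\theta)\alpha_i+\theta\alpha_j$. Then $z$ has margin $H\bar\alpha$, and $s^Tz<V+\bar\alpha$ by (1.4).

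If $g(z)>\bar\alpha$, the point $z+(\bar\alpha/g(z))(\hat z-z)$ would lie in $\tilde Z$ and have value $s^Tz-\bar\alpha<V$. Hence $g(z)\le\bar\alpha$, and $\xi(z)\in\xi(\mathcal F)$ by lemma 3. The segment from $\xi(z_i)$ to $\xi(z_j)$ therefore lies in $\xi(\mathcal F)$, which forces $i=j$.

By (1.9) and the Cauchy–Schwarz inequality,

$$
\sum_i\Big(\frac{\sigma_i}{16HR}\Big)^{d/2}\le\Big(\sum_i\frac{\operatorname{vol}K_i}{\operatorname{vol}X}\Big)^{1/2}\Big(\sum_i\frac{\operatorname{vol}G_i}{\operatorname{vol}\Omega}\Big)^{1/2}\le1.\qquad■
$$

### 3.2 FEASIBLE PRICES

When $S$ is bounded, it seems natural to draw the dual start from the set $Q$ of prices of points of $S$. We show that for $d\ge3$ this gives a worse exponent, and we determine that exponent. Let $P_Q$ be the probability that a uniform point of $Q$ lies in $\mathcal B$.

**Theorem 11** *Suppose that $S$ is bounded, that $\dim Q=d\ge2$, and that some point of $\mathcal F$ has margin $\sigma>0$. Then*

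$$
P_{\mathcal A}P_Q\ge8^{-d}(\delta/4)^{2d-2}.
$$

**Proof:** Assume again that $\alpha=\delta R$, and translate $X$ and $Q$ so that $\xi^\star=0$ and $p^\star=0$. Writing $p$ for the translated price of $s$, define

$$
e(\xi)=\max\{p^T\xi-s^Tz^\star : s\in S\}.
$$

This function is convex and nonnegative, with $e(0)=0$. By (1.6), the maximizers for $\xi(z)$ are the minimizers of $s^Tz$ over $S$, and $e(\xi(z))\le(s^\star)^Tz$. With $K$ as in theorem 5, consider the convex sets

$$
E=\{\xi\in X : e(\xi)<\alpha\},\qquad G=Q\cap\alpha\operatorname{int}K^\circ,\qquad C=\{p : s\in S,\ s^Tz^\star\le\alpha/2\}.
$$

The bound on $e$ and convexity give $K\subseteq E$. Any $s\in S$ with $s^Tz^\star<\alpha$ satisfies (1.4), so $C\subseteq G\subseteq\mathcal B$.

We also have $E/2\subseteq\mathcal A$. Indeed, let $\xi\in E$, and let $s^0$, with price $p$, be chosen in step 1 after a primal start at $\xi/2$. Then $p^T\xi/2-(s^0)^Tz^\star\ge0$. It follows that

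$$
(s^0)^Tz^\star\le p^T\xi-(s^0)^Tz^\star\le e(\xi)<\alpha,
$$

and lemma 4 applies to $s^0$.

Let $r_1$ be the largest norm of a point of $K$, in the norm with unit ball $X-X$. Define $r_2$ in the same way from $C$ and $Q-Q$. We have $(\delta/2)X\subseteq K\subseteq X$ and $(\delta/2)Q\subseteq C\subseteq Q$. Each of $X$ and $Q$ has a point of norm at least $1/2$. Therefore $\delta/4\le r_1,r_2\le1$.

By (1.2), $|p^T\xi|\le2R$ on $(Q-Q)\times(X-X)$. This gives

$$
\frac{\delta}{4r_1}\,Q\subseteq G,\qquad\qquad \frac{\delta}{4r_2}\,X\subseteq E. \tag{1.10}
$$

For the first inclusion, the inner products with points of $K$ are at most $\alpha/2$. For the second, let $\xi\in(\delta/4r_2)X$, so that $p^T\xi\le\alpha/2$ for all $p\in C$. If $s\in S$ has price $p$ and $\beta=s^Tz^\star>\alpha/2$, then $(\alpha/2\beta)p\in C$, whence $p^T\xi\le\beta$. Thus $e(\xi)\le\alpha/2$.

Now let $T\ni0$ be a convex body and $v$ a vector of norm $r$ with respect to $T-T$. A convex set containing $\tau T$ and $v$ contains $\frac12(\tau T+[0,v])$. Chords of $T$ parallel to $v$ have length at most $\|v\|_2/r$. So the projection of $T$ along $v$ has $(d-1)$-volume at least $r\operatorname{vol}T/\|v\|_2$. The convex set therefore has volume at least $2^{-d}r\tau^{d-1}\operatorname{vol}T$.

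Applying this to $E$ and $G$, with (1.10), we get

$$
P_{\mathcal A}\ge4^{-d}r_1\Big(\frac{\delta}{4r_2}\Big)^{d-1},\qquad P_Q\ge2^{-d}r_2\Big(\frac{\delta}{4r_1}\Big)^{d-1}.
$$

The result follows because $(r_1r_2)^{2-d}\ge1$. ■

A fair mixture thus succeeds with probability at least $8^{-d/2}(\delta/4)^{d-1}$. The power of $\delta$ cannot be improved:

**Proposition 12** *For $d\ge2$ and $0<\sigma\le1/8$ there is an instance satisfying the hypotheses of theorem 11, with $H=1$ and $R=7$, in which uniform starts from $X$ and from $Q$ each succeed with probability at most $(6\sigma)^{d-1}$.*

**Proof:** Let $x\in\mathbb R^d_+$. The follower minimizes $y_1+y_2$ over $y\ge0$ subject to

$$
x_1-y_1\le1-\sigma,\qquad x_2-y_2\le6\sigma,\qquad x_1-x_j-y_1\le1-\sigma\quad(3\le j\le d).
$$

The first level constraints are $x_1\le1$, $\ x_3+\dots+x_d\le x_2\le1$, and

$$
3\sigma x_1-\sigma\le y_1\le2,\qquad \max\{x_2/2-\sigma,\ 2x_2-13\sigma\}\le y_2\le2 .
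$$

The point $(x,y)=0$ is feasible with margin $\sigma$, and $H=1$ is valid. The matrix $A_1$ is invertible. With $\eta=u_1+u_3+\dots+u_d$ we have $Q=\{u\ge0 : \eta\le1,\ u_2\le1\}$ and

$$
s^Tz=[\,y_1-\eta(x_1-1+\sigma)\,]+[\,y_2-u_2(x_2-6\sigma)\,]+\sum_{j\ge3}u_jx_j .
$$

The three terms are nonnegative and their sum is at most $7$. In either linear program the last term can be made zero without restricting the brackets. So every minimizer minimizes each bracket separately.

If $x_2>6\sigma$, step 1 gives $u_2=1$. If $u_2=1$, the second bracket has minimum $\sigma$, attained only at $x_2=8\sigma$. A primal start can thus succeed only if $x_2\le6\sigma$, which has probability $(6\sigma)^{d-1}$.

The least admissible $y_1$ is $\max\{0,3\sigma x_1-\sigma\}$. So, if $\eta>3\sigma$, minimization over $\tilde Z$ gives $x_1=1$. If $x_1=1$, step 1 gives $\eta=1$, and the first bracket is at least $\sigma$. A dual start can thus succeed only if $\eta\le3\sigma$, which has probability $(3\sigma)^{d-1}$. ■

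### 3.3 GLOBAL ALGORITHM

Finally we return to (LBP), with $Z$ nonempty and bounded. Let $R$ bound $s^Tz$ on $Z\times S_v$, and let $H$ satisfy (1.3) for $D_2=-c_2^T$. We keep the cuts of [3], for a given $\varepsilon>0$, and replace outer approximation by restarts.

**Algorithm 2 (Global Algorithm with Restarts)**

1. Apply algorithm 1 with $\tilde Z=Z$, where every run succeeds. Take its output as the incumbent $\bar z$.
2. Put $\tilde Z=Z\cap\{z : c^Tz\ge c^T\bar z+\varepsilon\}$. If this set is empty, stop.
3. Apply algorithm 1 from a new random start, drawn as in theorem 8. If the run fails, repeat this step. Otherwise take its output as $\bar z$ and go to step 2.

The *error* of an incumbent is the optimal value of (LBP) minus $c^T\bar z$.

**Proposition 13** *Let $d_0=\operatorname{rank}A_1$, and let $\Gamma$ be the error of the first incumbent. The expected number of runs in step 3 before the error is at most $2\varepsilon$ does not exceed*

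$$
\frac{\Gamma}{\varepsilon}+\sum_{1\le j<HR/\varepsilon}\Big(\frac{16HR}{j\varepsilon}\Big)^{d_0/2}.
$$

*For $d_0\ge3$ this is at most $\Gamma/\varepsilon+3(16HR/\varepsilon)^{d_0/2}$.*

**Proof:** Suppose that the error is $\Delta>2\varepsilon$. After the cut, a global solution has margin $\Delta-\varepsilon\in(j\varepsilon,(j+1)\varepsilon]$, for an integer $j$ with $1\le j<\Gamma/\varepsilon$. Each success lowers the error by at least $\varepsilon$, so each $j$ occurs for at most one incumbent.

If $\dim X=0$, the first run succeeds by lemma 3. If $j\varepsilon\ge HR$, then $\alpha>R$ and every vertex of $S$ satisfies (1.4), so the first run succeeds by lemma 4.

In the remaining case, theorem 8 and $\dim X\le d_0$ show that each run succeeds with probability at least $(j\varepsilon/16HR)^{d_0/2}$. Adding the expected waiting times gives the first bound. The second follows from $\sum_{j\ge1}j^{-3/2}<3$. ■

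**Remark:** Algorithm 2 uses $R$ but not $H$, so the penalty parameter remains implicit. Unlike outer approximation, a sequence of failed runs does not certify optimality. We have counted runs under exact sampling. The sets $X$ and $W$ have separation oracles given by linear programming, so they can be sampled approximately by random walks [4]. The ratio $HR/\varepsilon$ may be exponential in the input size, in agreement with [14]. All our results are worst-case statements, and we report no computational tests.
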